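Claude

*Autonomous unpublished manuscript*

UDC 519.8

# FINDING SADDLE POINTS ON POLYHEDRA BY GRADIENTS AND LINEAR SYSTEMS

**Abstract.** Let $f(x,y)$ have an $L$-Lipschitz gradient and be strongly convex in $x$ and strongly concave in $y$, with moduli $M_1\le M_2$, on a product of bounded polyhedra with $N_1$ and $N_2$ constraints. Put $\kappa=L/\sqrt{M_1M_2}$. Starting from approximate analytic centers, we find the saddle point to accuracy $\varepsilon$ with $O(\kappa\ln\varepsilon^{-1})$ gradient evaluations, all at feasible points, and $O((\kappa+\sqrt{N_1}+(M_2/M_1)^{1/4}\sqrt{N_2})\ln\varepsilon^{-1})$ Newton steps for a barrier. No projections are used. If the hypotheses hold, and $f$ may be evaluated, on a specified enlargement of the second polyhedron, the factor $(M_2/M_1)^{1/4}$ disappears.

Dem'yanov $(^{1})$ proposed a method for this problem which, at each step, projects the gradient onto the cone of nearly active constraints and performs an exact line search. His theorem asserts that the limit points are $\varepsilon$-saddle points, and gives no rate. It is now known that $O(\kappa\ln\varepsilon^{-1})$ gradients suffice $(^{2,3})$, and that this order cannot be improved in high dimension $(^{4})$. For unconstrained problems, see also the single-loop method $(^{5})$ and the sharp bounds with separate block Lipschitz constants $(^{6})$.

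On polyhedra, the methods of $(^{2,3})$ need a projection for each gradient. The standard interior-point estimate for these projections $(^{7})$ gives, apart from logarithms, $\kappa\sqrt{N_1+N_2}$ Newton steps. Conditional gradient methods $(^{8})$ avoid projections, but their linear rate depends on the shape of the polyhedra. The barrier methods of $(^{7,9})$ use second derivatives of $f$. Below we keep the optimal number of gradients and replace the product $\kappa\sqrt{N_1+N_2}$ by a sum.

Several ingredients are borrowed. Momentum in the less curved variable, with an energy related to ours, appears in $(^{5})$, and the quantity $P_k$ below corresponds to the partial conjugate of $(^{3})$. The averaging of iterates is that of the golden ratio method $(^{10})$. The barrier enters as Hessian-driven damping $(^{11})$, and our Lemma is a multiplier argument in the spirit of $(^{12})$. Newton steps for a barrier replace projections in online minimization in $(^{13})$.

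Consider bounded sets with nonempty interiors
$$\Omega_1=\{x\in E_n\mid (A_j,x)+a_j\le0,\ j\in\overline{1,N_1}\},\qquad \Omega_2=\{y\in E_m\mid (B_j,y)+b_j\le0,\ j\in\overline{1,N_2}\}.$$
Fix $0<M_1\le M_2\le L$ and a number $s$ with $1\le s\le\sqrt{M_2/M_1}$, and put
$$Y=\{sy-(s-1)y'\mid y,y'\in\Omega_2\}.$$
This convex set contains $\Omega_2$, and equals $\Omega_2$ when $s=1$. We assume that on $\Omega_1\times Y$ the function $f$ has an $L$-Lipschitz gradient, is $M_1$-strongly convex in $x$, and is $M_2$-strongly concave in $y$. For $s=1$ this follows from the hypotheses of $(^{1})$, after exchanging the players if necessary.

We seek the unique saddle point $z^*=[x^*,y^*]$ of $f$ on $\Omega=\Omega_1\times\Omega_2$. The indices $i=1,2$ denote the two blocks of a vector. Write
$$F=[\partial f/\partial x,\,-\partial f/\partial y],\qquad Mz=[M_1x,M_2y],\qquad \|z\|_M^2=(Mz,z).$$
Then $(F_i(z^*),u-z_i^*)\ge0$ for all $u\in\Omega_i$.

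Let $\varphi_i$ be a $\nu_i$-self-concordant barrier for $\Omega_i$. The logarithmic barrier has $\nu_i=N_i$. Omitting the index, put
$$\|\delta\|_w^2=(\varphi''(w)\delta,\delta),\qquad V(u,w)=\varphi(u)-\varphi(w)-(\varphi'(w),u-w),\qquad S(u,w)=V(u,w)+V(w,u),$$
and let $\|\cdot\|_w^*$ be the dual norm. We use the following standard facts ($(^{7})$, Ch. 2; $(^{14})$, Ch. 5). For interior points $u,w$ and $\rho=\|u-w\|_w$,
$$V(u,w)\ge\rho-\ln(1+\rho),\qquad S(u,w)\ge\rho^2/(1+\rho).$$
Consequently
$$\rho\le1+2V(u,w),\qquad \rho\le1+S(u,w).\tag{1}$$
If $w$ is interior and $\rho<1$, then $u$ is interior, $V(u,w)\le-\rho-\ln(1-\rho)$, and $(1-\rho)^2\varphi''(w)\preceq\varphi''(u)\preceq(1-\rho)^{-2}\varphi''(w)$. Integration gives, for $\rho\le1/4$,
$$\|\varphi'(u)-\varphi'(w)\|_w^*\le\tfrac13,\qquad \|\varphi'(u)-\varphi'(w)-\varphi''(w)(u-w)\|_u^*\le\tfrac19.\tag{2}$$
Finally, for any point $z$ of the set, interior $w$, and $0<t\le1$,
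$$\varphi(z+t(w-z))\le\varphi(w)-\nu\ln t.\tag{3}$$

We first describe an auxiliary procedure. Given $\lambda>0$, a vector $c$ and an interior point $w_0$, it finds an interior point $r$ and a vector $p$ with
$$\lambda r+p=c,\qquad \|p-\varphi'(r)\|_r^*\le\tfrac19.\tag{4}$$
Put $c_0=\lambda w_0+\varphi'(w_0)$, $\bar c=c-c_0$ and $t_0=0$. Given $w_j$ and $t_j<1$, let
$$e_j=\lambda w_j+\varphi'(w_j)-c_0-t_j\bar c,\qquad \delta(\tau)=(\lambda I+\varphi''(w_j))^{-1}(\tau\bar c-e_j).$$
Let $\tau_j$ be the largest $\tau\in[0,1-t_j]$ with $\|\delta(\tau)\|_{w_j}\le1/4$. Set $\delta_j=\delta(\tau_j)$, $w_{j+1}=w_j+\delta_j$ and $t_{j+1}=t_j+\tau_j$. When $t_J=1$, return $r=w_J$ and $p=c-\lambda r$.

One such transition is called a *Newton step*. It requires solving one positive definite linear system with two right-hand sides and one scalar quadratic equation. It does not involve $f$.

**Theorem 1.** *The procedure returns a pair satisfying (4) after $J\le11+14\sqrt{S(w_0,r)}$ Newton steps, whatever the value of $\lambda>0$.*

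**Proof.** We have $e_0=0$. If $\|e_j\|_{w_j}^*\le1/9$, then $\|\delta(0)\|_{w_j}\le1/9$, so $\tau_j$ exists and is positive. Since
$$e_{j+1}=\varphi'(w_{j+1})-\varphi'(w_j)-\varphi''(w_j)\delta_j,$$
(2) gives $\|e_{j+1}\|^*_{w_{j+1}}\le1/9$. This proves (4) at termination.

Every nonfinal step has $\|\delta_j\|_{w_j}=1/4$, and therefore
$$\tau_j(\bar c,\delta_j)\ge\lambda\|\delta_j\|^2+\tfrac1{16}-\tfrac1{36}.$$
Suppose the first $l$ steps are nonfinal. Divide by $\tau_j$, sum, and apply the Cauchy–Schwarz inequality:
$$t_l(\bar c,w_l-w_0)\ge\lambda\|w_l-w_0\|^2+\tfrac5{144}l^2.$$
The left side is bounded, so the procedure terminates. Substituting $t_l\bar c=\lambda(w_l-w_0)+\varphi'(w_l)-\varphi'(w_0)-e_l$ and using (1), we obtain
$$\tfrac5{144}l^2\le\tfrac{10}9S(w_0,w_l)+\tfrac19.\tag{5}$$

Take $l=J-1$, and write $w=w_l$, $\delta=r-w$, $S=S(w_0,w)$. By monotonicity of $\varphi'$,
$$S(w_0,r)\ge S+(\varphi'(r)-\varphi'(w),w-w_0)+(\varphi'(w)-\varphi'(w_0),\delta).$$
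By (1) and (2), the second term is at least $-(1+S)/3$. Twice the third term equals
$$V(w+2\delta,w_0)-V(w+2\delta,w)-V(w,w_0)\ge-\tfrac15-S.$$
Hence $S\le6S(w_0,r)+3$, and (5) gives $l^2\le192S(w_0,r)+100$. ∎

We turn to the main method. Choose an interior point $z_0=[x_0,y_0]$ with $\|\varphi_i'(z_{i0})\|^*_{z_{i0}}\le1/9$ for $i=1,2$. Let $D\ge\operatorname{diam}\Omega$. Such a point is found once, without using $f$, in $O(\sum_i\sqrt{\nu_i}\ln(2\nu_iD/\varrho))$ Newton steps from any point at distance $\varrho>0$ from the boundary of $\Omega$ $(^{7})$. Put
$$\Gamma=D\|F(z_0)\|+2LD^2,\qquad \alpha=\frac{M_2}{8L},\qquad \gamma=\frac1{8\kappa},\qquad \beta=\frac1{1+\gamma},\qquad \theta=\frac\gamma\alpha=\sqrt{\frac{M_1}{M_2}},$$
$$\theta_1=\theta,\quad\theta_2=1,\qquad \omega_1=\gamma,\quad\omega_2=\frac\alpha s,\qquad \sigma_i=\frac{\Gamma}{\nu_i+2/(\gamma\omega_i)}.$$
Note that $\gamma\le\omega_i\le1/8$. For any sequence write
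$$\Delta u_k=u_k-u_{k-1},\qquad Tu_k=(1+\gamma)u_k-u_{k-1}.$$

Initially $r_0=\xi_0=\zeta_0=z_0$, $\tilde y_0=\bar y_0=y_0$, $p_0=0$ and $g_0=F(z_0)-Mz_0$. Terms with index $-1$ equal those with index $0$. At iteration $k\ge1$ evaluate one gradient:
$$\zeta_k=[u_k,v_k]=[x_{k-1}+\beta\Delta x_{k-1},\ \bar y_{k-1}+\beta\Delta\bar y_{k-1}],\qquad g_k=F(\zeta_k)-M\zeta_k.$$
Then, for $i=1,2$, find $r_{ik}$ and $p_{ik}$ with $\|p_{ik}-\varphi_i'(r_{ik})\|^*_{r_{ik}}\le1/9$ such that
$$z_{ik}=\tfrac12(z_{i,k-1}+r_{ik}),\qquad \xi_{ik}=z_{ik}+\omega_i^{-1}\Delta z_{ik},\tag{6}$$
$$M_iT\xi_{ik}+\gamma g_{ik}+\theta_i\Delta g_{ik}+\sigma_i\beta^{k-1}\Delta p_{ik}=0.\tag{7}$$
After substitution of (6), equation (7) takes the form $\lambda r_{ik}+p_{ik}=c$ with known $\lambda>0$ and $c$. We solve it by the auxiliary procedure, starting from $r_{i,k-1}$. Finally, with $z_k=[x_k,y_k]$, set
$$\tilde y_k=\frac{\tilde y_{k-1}+\alpha y_k}{1+\alpha},\qquad \bar y_k=sy_k-(s-1)\tilde y_k.\tag{8}$$

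For $s>1$, the sequence $y_k$ kept feasible by the barrier is a slower average than the sequence $\bar y_k$ used to evaluate $f$. This separation is what makes the count of Newton steps fully additive.

**Theorem 2.** *Under the above assumptions on $\Omega_1\times Y$, all $z_k$ lie in the interior of $\Omega$, all $\zeta_k$ lie in $\Omega_1\times Y$, and*
$$\|z_k-z^*\|_M^2\le34(3+\gamma k)^2\,\Gamma\,(1+\gamma)^{-k}.\tag{9}$$
*The number of Newton steps made in block $i$ during the first $k$ iterations is at most*
$$120(3+\gamma k)\left(\gamma^{-1}+\sqrt{\omega_i\nu_i/\gamma}\right).\tag{10}$$
*Thus, for $0<\varepsilon\le\Gamma/2$, the inequality $\|z_k-z^*\|_M^2\le\varepsilon$ is reached with $O(\kappa\ln(\Gamma/\varepsilon))$ gradient evaluations and*
$$O\left(\left[\kappa+\sqrt{\nu_1}+(M_2/M_1)^{1/4}\sqrt{\nu_2/s}\,\right]\ln\frac\Gamma\varepsilon\right)\tag{11}$$
*Newton steps, with absolute constants. For $s=1$, only values of the gradient on $\Omega$ are used. For $s=\sqrt{M_2/M_1}$, the bracket in (11) is $\kappa+\sqrt{\nu_1}+\sqrt{\nu_2}$.*

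The proof uses the following lemma, in which the block index is omitted.

**Lemma.** *For every $K\ge1$ and every interior point $z'$,*
$$\sum_{k=1}^K(\Delta p_k,\xi_k-z')\ge\frac1{14\omega}\sum_{k=1}^KS(r_{k-1},r_k)-\frac{2K}\omega-\varphi(z')+\varphi(z_0).$$

**Proof.** Put $R_k(u)=1+\varphi(u)-\varphi(r_k)-(p_k,u-r_k)$. By (1) and the accuracy of $p_k$, we have $R_k(u)\ge\frac79V(u,r_k)\ge0$. Direct expansion gives
$$(\Delta p_k,r_k-u)=R_k(u)-R_{k-1}(u)+R_{k-1}(r_k)-1.\tag{12}$$
Taking $u=z'$, summing, and using $p_0=0$, we find
$$\sum_{k=1}^K(\Delta p_k,r_k-z')\ge-K-1-\varphi(z')+\varphi(z_0).\tag{13}$$

The recursion (6) represents $z_k$ as a convex combination $\sum_{j\le k}\pi_{kj}r_j$. For $k\ge1$ the weights satisfy $\pi_{kk}=\frac12$ and $\pi_{kj}=\frac12\pi_{k-1,j}$ for $j<k$. In particular, $\pi_{k,k-1}\ge\frac14$. Let $U_k=\sum_j\pi_{kj}R_k(r_j)$, so that $U_0=1$ and $U_k\ge0$. Average (12) over $u=r_j$ with weights $\pi_{k-1,j}$. Since $r_k-z_{k-1}=2\Delta z_k$, this gives
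$$2(\Delta p_k,\Delta z_k)=\Delta U_k+U_k+R_{k-1}(r_k)-2.$$
Moreover,
$$U_k+R_{k-1}(r_k)\ge\tfrac14R_k(r_{k-1})+R_{k-1}(r_k)\ge\tfrac16S(r_{k-1},r_k).$$
Therefore
$$\sum_{k=1}^K(\Delta p_k,\Delta z_k)\ge\frac1{12}\sum_{k=1}^KS(r_{k-1},r_k)-K-\frac12.\tag{14}$$
Now $\xi_k=r_k+(\omega^{-1}-1)\Delta z_k$. Add (13) to $\omega^{-1}-1$ times (14), and use $\omega\le1/8$. ∎

**Proof of Theorem 2.** 1) *Feasibility.* The $r_k$ are interior points of $\Omega$, and hence so are the $z_k$. Fix $t\in[0,1]$. The point $z_k+t\Delta z_k$ lies between $z_k$ and $r_k$, so it belongs to $\Omega$. The sequence $\tilde y_k+t\Delta\tilde y_k$ obeys the first recursion in (8) with $y_k+t\Delta y_k$ in place of $y_k$. By induction it lies in $\Omega_2$. Thus $\bar y_k+t\Delta\bar y_k\in Y$. It follows that $\zeta_k$ and the auxiliary points
$$\hat z_k=[x_k,\hat y_k],\qquad \hat y_k=\bar y_k+\beta(\alpha-\gamma)\Delta\bar y_k,$$
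lie in $\Omega_1\times Y$.

2) *An energy inequality.* Fix $K\ge1$ and let $z'=z^*+\beta^K(z_0-z^*)$, an interior point of $\Omega$. The method commutes with translations, so we take $z'$ as the origin. Put
$$h(z)=f(z)-f(0)-(\nabla f(0),z)-\tfrac12M_1\|x\|^2+\tfrac12M_2\|y\|^2,\qquad H(z)=F(z)-F(0)-Mz.$$
The function $h$ is convex-concave, and $H=[\partial h/\partial x,-\partial h/\partial y]$ is monotone and $2L$-Lipschitz. Since $h(0)=0$ and $H(0)=0$,
$$h(x,0)\ge0\ge h(0,y),\qquad (H(z),z)\ge0.$$
Introduce
$$q_k=H(\zeta_k),\quad Q_k=H(\hat z_k),\quad e_k=q_k-Q_k,\quad \rho_k=\|\Delta\xi_k\|_M,\quad \Theta\xi=[\theta\xi_1,\xi_2].$$
Then $g_k=q_k+F(0)$ and $\|\Theta\xi\|=\|\xi\|_M/\sqrt{M_2}$.

Equations (6) and (8) give $\gamma\xi_{1k}=Tx_k$ and $\alpha\xi_{2k}=\alpha\bar y_k+\Delta\bar y_k$. Substituting the definitions of $\zeta_k$ and $\hat z_k$, we obtain
$$\hat z_k-\zeta_k=\alpha\beta\,\Theta\Delta\xi_k,\qquad \Theta\xi_k=\alpha^{-1}T\hat z_k+(1-\theta)[0,v_k].\tag{15}$$
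The first identity implies
$$\|e_k\|\le\tfrac14\sqrt{M_2}\,\rho_k,\qquad \eta_k:=L\|\hat z_k-\zeta_k\|^2\le\tfrac1{64}\rho_k^2.\tag{16}$$

Take the scalar product of (7) with $\xi_{ik}$ and add over $i$. By (15), the result is
$$\begin{aligned}0={}&(MT\xi_k,\xi_k)+(Te_k,\Theta\xi_k)+\alpha^{-1}(TQ_k,T\hat z_k)\\&+(1-\theta)\big[(TQ_{2k},v_k)+(q_{1k},Tx_k)\big]+\gamma(F(0),\xi_k)+\beta^{k-1}\sum_i\sigma_i(\Delta p_{ik},\xi_{ik}).\end{aligned}\tag{17}$$
Below, $T\{\cdot\}$ means that $T$ is applied to the scalar sequence in braces. The first three terms of (17) satisfy
$$(MT\xi_k,\xi_k)\ge T\{\tfrac12\|\xi_k\|_M^2\}+\tfrac12\rho_k^2,$$
$$(Te_k,\Theta\xi_k)=T\{(e_k,\Theta\xi_k)\}-(e_{k-1},\Theta\Delta\xi_k)\ge T\{(e_k,\Theta\xi_k)\}-\tfrac18(\rho_{k-1}^2+\rho_k^2),$$
$$(TQ_k,T\hat z_k)=(1+\gamma)(\Delta Q_k,\Delta\hat z_k)+\gamma T\{(Q_k,\hat z_k)\}\ge\gamma T\{(Q_k,\hat z_k)\}.$$

To estimate the bracket, put $h_k=h(x_k,v_k)$. Convexity and smoothness of $h(\cdot,v_k)$ at $u_k$, and concavity and smoothness of $h(x_k,\cdot)$ at $\hat y_k$, give for all $x\in\Omega_1$, $y\in Y$
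$$h(x,v_k)\ge h_k+(q_{1k},x-x_k)-\eta_k,\qquad h(x_k,y)\le h_k-(Q_{2k},y-v_k)+\eta_k.\tag{18}$$
Use the first inequality at $x=x_{k-1}$ with weight $1$ and at $x=0$ with weight $\gamma$. Then use the second, with index $k-1$, at $y=v_k$. We get
$$(q_{1k},Tx_k)\ge Th_k+(Q_{2,k-1},\Delta v_k)-(1+\gamma)\eta_k-\eta_{k-1}.$$
Also $(TQ_{2k},v_k)=T\{(Q_{2k},v_k)\}-(Q_{2,k-1},\Delta v_k)$. Hence the bracket in (17) is at least
$$TP_k-(1+\gamma)\eta_k-\eta_{k-1},\qquad\text{where } P_k=h_k+(Q_{2k},v_k).$$
The second inequality in (18) at $y=0$ shows that $P_k\ge-\eta_k$.

Define
$$W_k=\tfrac12\|\xi_k\|_M^2+(e_k,\Theta\xi_k)+\theta(Q_k,\hat z_k)+(1-\theta)P_k+\tfrac14\rho_k^2.$$
In the estimates above, the remaining coefficient of $\rho_k^2$ is at least $\frac12-\frac18-\frac9{512}\ge\frac{1+\gamma}4$. That of $\rho_{k-1}^2$ is at least $-\frac18-\frac1{64}\ge-\frac14$. Thus (17) yields
$$TW_k+\gamma(F(0),\xi_k)+\beta^{k-1}\sum_i\sigma_i(\Delta p_{ik},\xi_{ik})\le0.\tag{19}$$
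By (16), $|(e_k,\Theta\xi_k)|\le\frac14\|\xi_k\|_M^2+\frac1{16}\rho_k^2$. Since also $e_0=0$, $\rho_0=0$ and $\|z_0\|\le D$, we have
$$W_k\ge\tfrac14\|\xi_k\|_M^2,\qquad W_0\le\tfrac12LD^2+3LD^2\le2\Gamma.$$

3) *Summation.* For any sequence, $\sum_{k=1}^K\beta^{1-k}Tu_k=\beta^{-K}u_K-u_0$. Put $l_{ik}=(F_i(0),z_{ik})$. We have $\|z^*\|\le\beta^KD$ and $\|F\|\le\|F(z_0)\|+LD$ on $\Omega$. Therefore $l_{i0}\le\Gamma$ and
$$l_{ik}=(F_i(z^*),z_{ik}-z_i^*)+(F_i(0)-F_i(z^*),z_{ik})+(F_i(z^*),z_i^*)\ge-\beta^K\Gamma.$$
By (6),
$$\gamma(F_i(0),\xi_{ik})=\frac\gamma{\omega_i}Tl_{ik}+\gamma\Big(1-\frac\gamma{\omega_i}\Big)l_{ik}.$$
Since $\gamma\sum_{k=1}^K\beta^{1-k}\le\beta^{-K}$, it follows that
$$\sum_{k=1}^K\beta^{1-k}\gamma(F_i(0),\xi_{ik})\ge-2\Gamma.$$

Multiply (19) by $\beta^{1-k}$, sum over $k=1,\dots,K$, and apply the Lemma. By (3), $\varphi_i(z_i')-\varphi_i(z_{i0})\le\nu_i\gamma K$, and by the choice of $\sigma_i$ we have $\sigma_i(2K/\omega_i+\nu_i\gamma K)=\gamma K\Gamma$. Returning to the original coordinates, we obtain
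$$\tfrac14\beta^{-K}\|\xi_K-z'\|_M^2+\sum_i\frac{\sigma_i}{14\omega_i}\sum_{k=1}^KS_i(r_{i,k-1},r_{ik})\le2(3+\gamma K)\Gamma,\tag{20}$$
where $S_i$ corresponds to $\varphi_i$.

4) *The two estimates.* Since $\|z'-z^*\|_M^2\le\frac12\beta^K\Gamma$ and $K$ is arbitrary, (20) gives
$$\|\xi_k-z^*\|_M^2\le C_k\beta^k,\qquad C_k=17(3+\gamma k)\Gamma.$$
Put $m_k=\beta^{-k}M_i\|z_{ik}-z_i^*\|^2$. By (6), $z_{ik}=(z_{i,k-1}+\omega_i\xi_{ik})/(1+\omega_i)$, so convexity gives
$$(1+\omega_i)m_k\le(1+\gamma)m_{k-1}+\omega_iC_k.$$
We have $m_0\le C_0$, $\gamma\le\omega_i$, and $C_k$ is increasing. Induction then gives $m_k\le(1+\gamma k)C_k$. Adding over the two blocks proves (9).

Next, (20) gives
$$\sum_{k=1}^KS_i(r_{i,k-1},r_{ik})\le28(3+\gamma K)(\omega_i\nu_i+2/\gamma).$$
By Theorem 1 and the Cauchy–Schwarz inequality, the number of Newton steps in block $i$ is at most
$$11K+14\sqrt{28K(3+\gamma K)(\omega_i\nu_i+2/\gamma)}.$$
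Using $K\le(3+\gamma K)/\gamma$, we obtain (10). Finally, (11) follows from (9) and (10), because $\omega_1/\gamma=1$ and $\omega_2/\gamma=\sqrt{M_2/M_1}/s$. ∎

The same iterates meet the stopping test of $(^{1})$. If the constraint normals have unit length and $\|z_k-z^*\|\le\varepsilon$, then every constraint active at $z^*$ is $\varepsilon$-active at $z_k$. Hence the residual $d_\varepsilon$ of $(^{1})$ satisfies $d_\varepsilon(z_k)\le\frac12L^2\|z_k-z^*\|^2$.

**Remark 1.** For $s=1$, the factor $(M_2/M_1)^{1/4}$ is at most $\sqrt\kappa$. So under the hypotheses of $(^{1})$ alone, the bracket in (11) is $O(\kappa+\sqrt{\kappa(N_1+N_2)})$. We do not know whether this factor can be removed when $f$ is given only on $\Omega$. The estimates refer to exact arithmetic and to a single Lipschitz constant; the finer blockwise bound of $(^{6})$ is not claimed.

**Remark 2.** The square root of the number of constraints is necessary for methods that move by short steps in the norm of the logarithmic barrier (compare $(^{15})$). On $[-1,1]^n$ take $\varphi(x)=-\sum_j\ln(1-x_j^2)$, and let $x^*$ be a vertex. Since $\|\varphi'(w)\|_w^*\le\sqrt{2n}$, a step with $\|\delta\|_w\le1/4$ increases $\varphi$ by less than $\sqrt n$. On the other hand, $\varphi\ge n\ln(1/(2\varepsilon))$ within distance $\varepsilon$ of $x^*$. Starting from the center, at least $\sqrt n\ln(1/(2\varepsilon))$ such steps are therefore needed, even if the output is a convex combination of the points visited.

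**Remark 3.** Suppose $f$ is only convex-concave on $\Omega$, with $L$-Lipschitz gradient, and let $0<\varepsilon\le LD^2$. Apply Theorem 2 with $s=1$ to
$$f(x,y)+\frac{\varepsilon}{2D^2}\big(\|x-x_0\|^2-\|y-y_0\|^2\big).$$
At the saddle point of this function the duality gap of $f$ is at most $\varepsilon/2$, and the gap is $(2\Gamma/D)$-Lipschitz on $\Omega$. A gap of at most $\varepsilon$ is thus attained with $O(LD^2\varepsilon^{-1}\ln(\Gamma/\varepsilon))$ gradient evaluations and $O((LD^2\varepsilon^{-1}+\sqrt{\nu_1}+\sqrt{\nu_2})\ln(\Gamma/\varepsilon))$ Newton steps.
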